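# Local averaging in BSDE norms when ellipticity degenerates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local averaging operator of Gobet and Labart is stable and accurate in norms weighted by a diffusion with bounded, Lipschitz, elliptic coefficients. We show that ellipticity cannot be dropped, and we find the order of the loss in the exponent. For bounded Lipschitz coefficients with $\sigma\sigma^*\ge\kappa^2I$, the worst stability constant is $\exp\Theta(\sqrt{\log(1/\kappa)})$ as $\kappa\to0$, and it can be infinite for $\kappa=0$. For $\kappa=0$ and space bandwidth $h$, the approximation bound survives with a factor $\exp O(\sqrt{\log(1/h)})$. A factor of this form is necessary in dimension $d\ge2$. The examples, whose coefficients depend on time, also disprove the equivalence of norms principle for bounded Lipschitz coefficients. If moreover $\partial_x\sigma$ has modulus of continuity $|\log r|^{-\gamma}$ with $\gamma>1/2$, the principle and both bounds hold without ellipticity. The principle and stability can fail for $\gamma=1/2$.

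---

The adaptive control variate algorithm of Gobet and Labart [1] solves a BSDE by repeated use of a local averaging operator $\mathcal P$. The companion note [2] proves an approximation bound and a stability bound for $\mathcal P$, in norms weighted by the forward diffusion $X$. It assumes bounded, Lipschitz and elliptic coefficients. Since $\mathcal P$ does not involve $X$, one may hope to remove the last assumption. The present note measures how far this is possible:

- without ellipticity, stability can fail for every choice of the parameters of $\mathcal P$;
- the approximation bound survives with a subpolynomial loss, which cannot be avoided when $d\ge2$;
- a logarithmic modulus of continuity for $\partial_x\sigma$ can replace ellipticity, and the critical exponent is $1/2$.

Behind both bounds lies the equivalence of norms
$$C^{-1}\int|\varphi|\,e^{-\mu|x|}dx\le\int\mathbb E|\varphi(X_t^x)|\,e^{-\mu|x|}dx\le C\int|\varphi|\,e^{-\mu|x|}dx.\tag{E}$$
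For smooth coefficients, inequalities of this type go back to Barles and Lesigne [3] and Bally and Matoussi [4]. For Lipschitz or Hölder coefficients, the numerical literature derives them from ellipticity (see [5, Proposition 2.1] and [6, Theorem 1]). Yamazaki [7] has recently treated a class of locally Lipschitz coefficients. We have not compared the exact hypotheses of [7] with those of Proposition 2.4 below. Proposition 2.2 shows that boundedness and the Lipschitz property alone do not suffice.

The closest positive result for degenerate Lipschitz coefficients is the $L^p$ estimate of the density by Fang, Luo and Thalmaier [8, Theorem 2.2]. Lemma 3.1 is a localized version which keeps the dissipation term. The closest examples are the singular transition probabilities of Fabes and Kenig [9], for elliptic coefficients that are merely continuous. The idea of acting on finer and finer scales at successive times comes from there. To our knowledge, the Lipschitz counterexamples, the sharp order and the threshold $1/2$ are new.

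## 1 Definitions

We use the following notation.

- The numbers $d\ge1$ and $T,\mu,\beta>0$ are fixed, and $w(x)=e^{-\mu|x|}$.
- $\Lambda(r)=\exp\sqrt{\log(e/r)}$ for $0<r\le1$, and $\Lambda(0)=\infty$. Note that $\Lambda\ge e$ and $\Lambda(rr')\le\Lambda(r)\Lambda(r')$.
- The constants $c,C>0$ may change from line to line. They depend only on $d,T,\mu,\beta$, on the kernels, and on the numbers $q,L,\gamma$ below.
- $\chi\in C_c^\infty(-1,1)$ takes values in $[0,1]$ and equals $1$ on $[-\frac12,\frac12]$.

**Hypothesis 1.** The functions $b:[0,T]\times\mathbb R^d\to\mathbb R^d$ and $\sigma:[0,T]\times\mathbb R^d\to\mathbb R^{d\times q}$ are bounded by $L$ and $L$-Lipschitz in $(t,x)$. Moreover $\sigma\sigma^*\ge\kappa^2I$, where $\kappa\in[0,1]$. The value $\kappa=0$ is allowed.

**Definition 1.1 (Weight and norms).** Let $X^x$ solve $dX=b(t,X)dt+\sigma(t,X)dW$ with $X_0=x$. Set
$$\nu_t(A)=\int w(x)\,\mathbb P(X_t^x\in A)\,dx,\qquad\|v\|_X^2=\int_0^Te^{\beta t}\int|v(t,\cdot)|^2d\nu_t\,dt.$$
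This is the norm of $H^\mu_{\beta,X}$ in [2]. By Lemma 3.2, $\nu_t$ has a density, which we write $f_tw$. Thus (E) means $C^{-1}\le f_t\le C$ a.e. We also set
$$\|v\|_{2,X}^2=\sum_{k\le2}\|\partial_x^kv\|_X^2+\|\partial_tv\|_X^2,\qquad[v]=\|v\|_\infty+\|\partial_xv\|_\infty+\sup_{x,\,s\ne t}\frac{|\partial_xv(t,x)-\partial_xv(s,x)|}{\sqrt{|t-s|}}.$$
A function $v\in C^{1,2}$ is *admissible* if both quantities are finite.

**Definition 1.2 (The operator of [2]).** Let $K_t$ and $K_x$ be even $C^1$ probability densities supported in $[-1,1]$ and $[-1,1]^d$. Let $(T_i,\xi_i)_{i\le n}$ be independent and uniform on $[0,T]\times[-a,a]^d$. The parameters satisfy
$$a\ge4,\qquad 0<h\le1,\qquad 0<h_t\le1\wedge\frac T2,\qquad\theta:=\frac{T(2a)^d}{nh_th^d}\le1.$$
In [2], $h$ is written $h_x$ and $\theta$ is written $T\lambda(B)\delta_n$. Put
$$K_i(t,x)=K_t\Big(\frac{t-T_i}{h_t}\Big)K_x\Big(\frac{x-\xi_i}h\Big),\qquad F_v=\theta\sum_iK_i\,v(T_i,\xi_i),\qquad F=\theta\sum_iK_i.$$
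Then $\mathcal Pv=F_v\,\Gamma(F)$, where $\Gamma(y)=g(2^{d+1}y)/y$, $g(y)=2y^2-y^4$ on $[0,1]$, and $g=1$ on $[1,\infty)$.

The functions $\Gamma$ and $\Gamma'$ are bounded and Lipschitz on $[0,\infty)$, and $\Gamma>0$ on $(0,\infty)$. If $|x|_\infty\le a-h$, then $\mathbb EF(t,x)$ lies in $[\frac12,1]$ and does not depend on $x$.

**Definition 1.3 (Best constants).** Set
$$\epsilon_1=h_t^2+h^2+\frac\theta{h^2},\qquad\epsilon_2=h_t+\frac{a^{d-1}e^{-\mu a}}h+e^{-\mu a/\sqrt d}+\frac\theta{h^2}.$$
We denote by $K_{\rm app}$ and $K_{\rm st}$ the smallest numbers in $[0,\infty]$ such that
$$\mathbb E\|\mathcal Pv-v\|_X^2+\mathbb E\|\partial_x(\mathcal Pv-v)\|_X^2\le K_{\rm app}\big(\epsilon_1\|v\|_{2,X}^2+\epsilon_2[v]^2\big)$$
for all admissible $v$, and
$$\mathbb E\|\mathcal Pv\|_X^2+\mathbb E\|\partial_x\mathcal Pv\|_X^2\le K_{\rm st}\,h^{-2}\|v\|_X^2$$
for all bounded Borel $v$.

In these terms, Proposition 2.1 of [2] and the first assertion of its Proposition 2.2 say that $K_{\rm app}$ and $K_{\rm st}$ are bounded uniformly in $\mathcal P$ when $X$ is a fixed elliptic diffusion.

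## 2 Main results

**Proposition 2.1 (Upper bounds).** *Assume Hypothesis 1. For every $\mathcal P$,*
$$K_{\rm app}\le\Lambda(h\vee\kappa)^C.$$
*If $\kappa>0$, then also $K_{\rm st}\le\Lambda(\kappa)^C$, and $\Lambda(\kappa)^{-C}\le f_t\le\Lambda(\kappa)^C$ a.e.*

For the lower bounds, we fix one coefficient $\sigma$ with $q=1$ and add a small independent $d$-dimensional noise:
$$dX=\sigma(t,X)\,dW+\kappa\,dW'.\tag{2.1}$$

**Proposition 2.2 (Stability).** *For every $d\ge1$, there is a bounded Lipschitz $\sigma(t,x)$ such that (2.1) has the following properties for all sufficiently small $\kappa\ge0$.*

1. *For $t\in[T/4,T]$, $\operatorname{ess\,inf}f_t\le\Lambda(\kappa)^{-c}$ and $\operatorname{ess\,sup}f_t\ge\Lambda(\kappa)^c$.*
2. *For every $\mathcal P$, $K_{\rm st}\ge\theta\,\Lambda(h)^{-C}\Lambda(\kappa)^c$.*

*In particular, for $\kappa=0$ both halves of (E) fail, and $K_{\rm st}=\infty$ for every $\mathcal P$, even if $v$ is required to be smooth.*

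**Proposition 2.3 (Approximation).** *For every $d\ge2$, there is a bounded Lipschitz $\sigma(t,x)$ such that (2.1) has the following properties for all sufficiently small $h$ and all $\kappa\in[0,h^2]$.*

1. *If $\mathcal P$ has space bandwidth $h$ and $\epsilon_2\le h$, then $K_{\rm app}\ge(h^2/\epsilon_1)\,\Lambda(h)^c$.*
2. *Let $\mathcal Q$ be any map, possibly random and nonlinear, such that for all admissible $v$*
$$\mathbb E\|\partial_x\mathcal Qv\|_X^2\le h^{-2}\|v\|_X^2,\qquad\mathbb E\|\partial_x(\mathcal Qv-v)\|_X^2\le\alpha\|v\|_{2,X}^2+h[v]^2.$$
*Then $\alpha\ge h^2\Lambda(h)^c$.*

**Proposition 2.4 (A substitute for ellipticity).** *Assume Hypothesis 1 with $\kappa=0$. Assume also that $\sigma$ is $C^1$ in $x$ and that*
$$|\partial_x\sigma(t,x)-\partial_x\sigma(t,x')|\le L\big(\log(e/|x-x'|)\big)^{-\gamma}\quad\text{for }0<|x-x'|\le1.\tag{2.2}$$

1. *If $\gamma>1/2$, then (E) holds, and $K_{\rm app},K_{\rm st}\le C$ for every $\mathcal P$.*
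2. *For $\gamma=1/2$ and every $d\ge1$, either half of (E) can fail, and $K_{\rm st}$ can be infinite for every $\mathcal P$.*

**Remark 2.5.** In the example of Proposition 2.2, $\log K_{\rm st}$ has exact order $\sqrt{\log(1/\kappa)}$ as $\kappa\to0$, for each fixed $\mathcal P$.

The balanced choice $h_t=h^2$, $a=C\log(1/h)$, $\theta\le h^4$ gives $\epsilon_1,\epsilon_2\le4h^2$. With this choice, in the example of Proposition 2.3, $\log K_{\rm app}$ has exact order $\sqrt{\log(1/h)}$. For a fixed elliptic diffusion, [2] provides a map $\mathcal Q$ with $\alpha\le Ch^2$. Item 2 shows that no change of operator restores this.

We do not identify the optimal constants in the exponents. We also leave open whether $K_{\rm app}$ can be unbounded when $d=1$.

Section 3 collects the tools. Sections 4 to 7 prove the four propositions in order.

## 3 Properties of the weight and other useful results

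### 3.1 Study of $f_t$

We call the coefficients *smooth* if they are $C_b^\infty$ and uniformly elliptic, with any ellipticity constant. In Lemmas 3.1 and 3.2 we replace $w$ by $e^{-\mu\sqrt{1+|x|^2}}$, which changes $f$ by a factor between $e^{-\mu}$ and $e^\mu$. Let $m_y$ be the probability density proportional to $e^{-|x-y|}$.

**Lemma 3.1.** *Assume Hypothesis 1 with smooth coefficients. For all real $p$ with $|p|\ge2$, and all $y$,*
$$\frac d{dt}\int f^pm_y\le-\frac{\kappa^2}2\int|\partial_xf^{p/2}|^2m_y+Cp^2\int f^pm_y.$$

*Proof.* Let $\sigma_k$ be the columns of $\sigma$. Put
$$V_k=\sigma_k\cdot\partial_x,\qquad D_k=\operatorname{div}\sigma_k,\qquad\Sigma=\sum_kV_kD_k,\qquad\tilde b=b-\tfrac12\sum_kV_k\sigma_k.$$
The generator of $X$ is $\frac12\sum V_k^2+\tilde b\cdot\partial_x$, and the adjoint of $V_k$ is $-(V_k+D_k)$. Moreover $\operatorname{div}\tilde b=-\frac12\Sigma+O(1)$, where $O(1)$ denotes a function bounded by $C$. The Fokker–Planck equation therefore reads
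$$\partial_tf=\tfrac12\sum_kV_k^2f+\sum_k(D_k+V_k\log w)V_kf-\tilde b\cdot\partial_xf+(\Sigma+O(1))f,\qquad f_0=1.$$
Its coefficients are $C_b^\infty$. Hence $f$, $1/f$ and the derivatives of $f$ are bounded, which justifies the integrations by parts below.

With $H=\sigma^*\partial_x\log f$, we get
$$\partial_tf^p\le\tfrac12\sum_kV_k^2f^p-\tilde b\cdot\partial_xf^p+\Big(p\Sigma-\frac{p(p-1)}2|H|^2+C|p|(1+|H|)\Big)f^p.$$
Write $m=m_y$. Since $|\partial_x\log m|\le1$,
$$\Big|\int(V_k^2f^p)\,m\Big|\le C|p|\int|H|f^pm,\qquad-\int(\tilde b\cdot\partial_xf^p)\,m=\int\big(-\tfrac12\Sigma+O(1)\big)f^pm.$$
Only $\Sigma$ contains second derivatives of $\sigma$. They disappear after one more integration by parts:
$$\int\Sigma f^pm=-\sum_k\int D_k\,(pH_k+D_k+V_k\log m)\,f^pm.$$
Since $p(p-1)\ge p^2/2$, we obtain
$$\frac d{dt}\int f^pm\le p^2\int\big(-\tfrac14|H|^2+C|H|+C\big)f^pm\le p^2\int\big(-\tfrac18|H|^2+C\big)f^pm.$$
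Finally, $p^2|H|^2f^p\ge4\kappa^2|\partial_xf^{p/2}|^2$. ∎

**Lemma 3.2.** *Assume Hypothesis 1. Each $\nu_t$ has a density. If $\kappa>0$, then $f_t^{\pm1}\le\Lambda(\kappa)^C$ a.e. In all cases, every cube $Q$ of side $r\le1$ satisfies*
$$r^{-d}\int_Qf_t^{\pm1}\le\Lambda(r\vee\kappa)^C.\tag{3.1}$$

*Proof.* Take smooth coefficients first, and let $S_p=\sup_{t,y}\int f_t^pm_y\ge1$. Lemma 3.1 gives $S_p\le e^{Cp^2}$ for $|p|\ge2$. By Hölder's inequality, the left side of (3.1) is at most $(Cr^{-d})^{1/p}e^{Cp}$ for every $p\ge2$. The choice $p=2\sqrt{\log(e/r)}$ bounds it by $\Lambda(r)^C$.

For $\kappa>0$ we use the Moser–Alikakos iteration [10]. Let $|p|\ge4$, $u=f^{p/2}$ and $0<\varrho\le1$. Cut a unit cube $Q$ into cubes of side comparable to $\varrho$, and apply Poincaré's inequality on each of them. This gives
$$\int_Qu^2\le C\varrho^2\int_Q|\partial_xu|^2+C\varrho^{-d}\Big(\int_Qu\Big)^2,\qquad\text{with }\int_Qu\le CS_{p/2}.$$
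Multiply by $\sup_Qm_y$, sum over a tiling by unit cubes, and take $\varrho=c\kappa/|p|$. Lemma 3.1 becomes
$$\frac d{dt}\int f^pm_y\le-p^2\int f^pm_y+Cp^2(|p|/\kappa)^dS_{p/2}^2.$$
Hence $S_p\le C(|p|/\kappa)^dS_{p/2}^2$. Iterating along $p=\pm2^jp_0$, with $p_0\ge2$, yields
$$\log\sup f^{\pm1}\le Cp_0+\frac{C\log(ep_0/\kappa)}{p_0}.$$
We choose $p_0=2\sqrt{\log(e/\kappa)}$. This proves the pointwise bound, and with it (3.1).

In the general case, mollify $b$ and $\sigma$ and add a noise $j^{-1}dW'$. For large $j$, the new coefficients satisfy Hypothesis 1 with $2L$ and $\kappa/2$, and the new measures converge weakly to $\nu_t$. Their densities are bounded in $L^2_{\rm loc}$, so they converge weakly there to a density of $\nu_t$. Each claimed bound defines a closed convex set of nonnegative functions, and therefore passes to the limit. ∎

The next lemma replaces [2, Lemma 3.5]. Its proof is the usual argument for Muckenhoupt weights. Set $A_r\varphi(x)=r^{-d}\int_{|y-x|_\infty\le r}|\varphi(y)|\,dy$.

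**Lemma 3.3.** *Assume Hypothesis 1. For $r\le1$ and $s,t\in[0,T]$,*
$$\|A_r\varphi\|_{L^2(\nu_t)}\le\Lambda(r\vee\kappa)^C\|\varphi\|_{L^2(\nu_s)}.$$

*Proof.* For a cube $Q$ of side $r$, the Cauchy–Schwarz inequality gives
$$\int_Q(A_r\varphi)^2d\nu_t\le r^{-2d}\int_Qf_tw\ \int_{3Q}(f_sw)^{-1}\ \int_{3Q}|\varphi|^2d\nu_s.$$
On $3Q$, $w$ varies by a bounded factor. Apply (3.1) and sum over a tiling. ∎

### 3.2 Study of $\mathcal P$

**Lemma 3.4.** *Let $\bar{\mathcal P}v=\mathbb E[F_v]\,\Gamma(\mathbb EF)$. At every point $(t,x)$,*
$$|\bar{\mathcal P}v|+h|\partial_x\bar{\mathcal P}v|\le C\|v\|_\infty,\qquad\mathbb E|\mathcal Pv-\bar{\mathcal P}v|^2+h^2\,\mathbb E|\partial_x(\mathcal Pv-\bar{\mathcal P}v)|^2\le C\theta\|v\|_\infty^2.$$

*Proof.* Let $\|v\|_\infty=1$. The vector $\Xi=(F_v,F,h\partial_xF_v,h\partial_xF)$ is a sum of $n$ independent terms. Each is bounded by $C\theta$ and is nonzero with probability at most $C/(n\theta)$. Thus $|\mathbb E\Xi|\le C$, and $\Delta=|\Xi-\mathbb E\Xi|$ satisfies $\mathbb E\Delta^2+\mathbb E\Delta^4\le C\theta$. Now
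$$(\mathcal Pv,\,h\partial_x\mathcal Pv)=\Psi(\Xi):=\big(F_v\Gamma(F),\ h\partial_xF_v\,\Gamma(F)+F_v\,h\partial_xF\,\Gamma'(F)\big),$$
and $\Psi(\mathbb E\Xi)=(\bar{\mathcal P}v,\,h\partial_x\bar{\mathcal P}v)$. The properties of $\Gamma$ give $|\Psi(\mathbb E\Xi)|\le C$ and $|\Psi(\Xi)-\Psi(\mathbb E\Xi)|\le C(\Delta+\Delta^2)$. ∎

The next lemma turns a region where $f$ is small, however thin, into instability.

**Lemma 3.5.** *Assume Hypothesis 1. If $\varphi\ne0$ is smooth and supported in $[0,T]\times[-2,2]^d$, then*
$$K_{\rm st}\ge\theta\,\Lambda(h)^{-C}\,\frac{\iint\varphi^2\,dx\,dt}{\|\varphi\|_X^2}.$$

*Proof.* Write $\mathcal Pv=\sum_i\omega_i\,v(T_i,\xi_i)$ with $\omega_i=\theta K_i\Gamma(F)$. Test stability on $v_k=\varphi\cos(kx_1)$, which satisfies $\|v_k\|_X\le\|\varphi\|_X$. Average over $k\in[0,k_0]$ and let $k_0\to\infty$. Almost surely the first coordinates of the $\xi_i$ have distinct nonzero absolute values, so the cross terms vanish in the limit. By Fatou's lemma,
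$$K_{\rm st}\|\varphi\|_X^2\ge\frac{nh^2}2\,\mathbb E\big[\varphi(T_1,\xi_1)^2\,\|\partial_x\omega_1\|_X^2\big].\tag{3.2}$$

Condition on $(T_1,\xi_1)\in\operatorname{supp}\varphi$. On the support of $K_1$ we have $|x|_\infty\le a-h$. Since $n\ge2$, the variable $F-\theta K_1$ then has mean in $[\frac14,1]$ and second moment at most $C$. The Paley–Zygmund and Markov inequalities give $\mathbb P(\frac18\le F\le C)\ge c$. Hence $\mathbb E\iint\omega_1\ge c\theta h_th^d$.

The space support of $\omega_1$ has side at most $2h$, so $\iint\omega_1\le2h\iint|\partial_x\omega_1|$. By the Cauchy–Schwarz inequality and (3.1),
$$\Big(\iint|\partial_x\omega_1|\Big)^2\le\Lambda(h)^Ch_th^d\,\|\partial_x\omega_1\|_X^2.$$
The conditional mean of $\|\partial_x\omega_1\|_X^2$ is therefore at least $\Lambda(h)^{-C}\theta^2h_th^{d-2}$. Insert this in (3.2) and use the definition of $\theta$. ∎

### 3.3 Two perturbations of the Gaussian

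Let $G(z)=e^{-z^2/2}$ and $\phi(z)=(z^2-1)/(z^2+1)$.

**Lemma 3.6.** *There are $\eta,c_0,\delta_0\in(0,\frac1{10})$ such that, for $0<\delta\le\delta_0$, the functions $U_\pm=G\pm\eta\delta G^2$ satisfy on $\mathbb R$*
$$\pm\big[(1\pm\delta\phi)U_\pm''+zU_\pm'+U_\pm\big]\ge c_0\delta U_\pm,\tag{3.3}$$
$$-\big[U_+''+(z+\delta\tanh z)U_+'+U_+\big]\ge c_0\delta U_+.\tag{3.4}$$

*Proof.* We have $G''+zG'+G=0$ and $(G^2)''+z(G^2)'+G^2=(2z^2-1)G^2$. Divided by $\delta G$, the two left sides equal
$$\frac{(z^2-1)^2}{z^2+1}+\eta(2z^2-1)G+O(\delta)\qquad\text{and}\qquad z\tanh z+\eta(1-2z^2)G+O(\delta),$$
uniformly in $z$. In each expression, the first term is nonnegative and tends to infinity with $|z|$. The coefficient of $\eta$ is bounded, and it is positive at the zeros of the first term. For small $\eta$, the sum of these two terms thus has a positive infimum. It remains to take $\delta_0$ small and to note that $G/2\le U_\pm\le2G$. ∎

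## 4 Proof of Proposition 2.1

The bounds on $f_t$ are contained in Lemma 3.2.

### 4.1 Bound for $K_{\rm app}$

Write $\Lambda=\Lambda(h\vee\kappa)$. By Lemma 3.4, replacing $\mathcal P$ by $\bar{\mathcal P}$ costs at most $C\theta h^{-2}[v]^2$. We split the remaining error according to the position of $x$.

**Region $|x|_\infty\ge a-h$.** The function $\bar{\mathcal P}v$ vanishes for $|x|_\infty>a+h$. So the squared errors on $v$ and $\partial_xv$ are at most
$$C[v]^2\big(1+h^{-2}\mathbf 1_{\{|x|_\infty\le a+h\}}\big).$$
Cover the region with grid cubes of side $h$, and use (3.1) and $w\le e^{-\mu|x|_\infty}$. The contribution is at most $\Lambda^C[v]^2a^{d-1}e^{-\mu a}/h$.

**Region $|x|_\infty<a-h$.** Let $S\varphi(x)=\int K_x(u)\varphi(x-hu)\,du$. In this region,
$$\bar{\mathcal P}v(t)-v(t)=\big(Sv(t)-v(t)\big)+\int S\big(v(s)-v(t)\big)\,\pi_t(ds),\tag{4.1}$$
where $\pi_t$ is a probability measure on $J_t=[0,T]\cap[t-h_t,t+h_t]$ which does not depend on $x$.

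For the first term, we use $|S\varphi-\varphi|\le C\int_0^hA_r(\partial_x\varphi)\,dr$ with $\varphi=v(t)$ and $\varphi=\partial_xv(t)$. Since $\Lambda(r\vee\kappa)\le\Lambda\cdot\Lambda(r/h)$, and every power of $\Lambda(\cdot)$ is integrable on $(0,1)$, Lemma 3.3 bounds the contribution by $\Lambda^Ch^2\|v\|_{2,X}^2$.

The gradient of the second term of (4.1) is at most $[v]\sqrt{h_t}$. The term itself is at most $C\int_{J_t}A_h(\partial_tv(s))\,ds$. By Lemma 3.3, its squared norm is at most $\Lambda^Ch_t^2\|\partial_tv\|_X^2$.

Summing all contributions gives $K_{\rm app}\le\Lambda^C$.

### 4.2 Bound for $K_{\rm st}$

Fix $(t,x)$. Let $\mathbf 1_i$ indicate that $T_i\in J_t$ and $|\xi_i-x|_\infty\le h$, and put $M=\theta\sum_i\mathbf 1_i$. The formula for $\Psi$ and the Cauchy–Schwarz inequality give
$$|\mathcal Pv|^2+h^2|\partial_x\mathcal Pv|^2\le C(1+M)^3\,\theta\sum_i\mathbf 1_i\,v(T_i,\xi_i)^2.$$
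The sum $\sum_{j\ne i}\mathbf 1_j$ is binomial with mean at most $C/\theta$, so $\mathbb E[(1+M)^3\mid T_i,\xi_i]\le C$. The mean of the left side is thus at most
$$\frac C{h_th^d}\int_{J_t}\int_{|y-x|_\infty\le h}v(s,y)^2\,dy\,ds.$$
Integrate against $w(x)\,dx\,dt$ and use the pointwise bounds of Lemma 3.2. ∎

## 5 Proof of Proposition 2.2

### 5.1 The coefficient

For each $R=2^{-j}$ with $j\ge j_0$, where $j_0$ is large, set
$$\lambda=\frac{\log(1/R)}T,\quad\delta=\frac1{\sqrt{2\lambda}},\quad\ell(t)=R^2e^{-\lambda t},\quad z=\frac{x_1-3R}{\ell(t)},\quad\chi_R=\chi\Big(\frac{x_1}R-3\Big).\tag{5.1}$$
Then $R^3\le\ell\le R^2$ and $\partial_tz=\lambda z$. On the strip $2R\le x_1\le4R$, define
$$\sigma(t,x)=\chi_R\,\sqrt{2\lambda}\,\ell(t)\,\sqrt{1\pm\delta\phi(z)}\;e_1,$$
where the sign is that of $(-1)^j$. Set $\sigma=0$ outside the strips.

The functions $\phi'$ and $z\phi'$ are bounded. Hence
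$$|\partial_x\sigma|\le C\sqrt\lambda\,(\delta+R)\le C,\qquad|\sigma|+|\partial_t\sigma|\le C\lambda^{3/2}R^2\le C.$$
Since $\sigma$ vanishes on the boundary of each strip, it is bounded and Lipschitz.

The idea is that $\ell$ crosses about $\lambda$ dyadic scales, and the Lipschitz condition lets the density change by a factor $1\pm c/\sqrt\lambda$ at each of them.

### 5.2 Study of the weight

Fix $R$ with $\kappa\le R^6$, and let $U=U_\pm$, with the sign of that strip. If $\mathcal L$ is the generator of (2.1), then
$$(\partial_t+\mathcal L)U(z)=\lambda zU'+\frac{|\sigma|^2+\kappa^2}{2\ell^2}U''.$$
Where $|x_1-3R|\le R/2$, this equals $\lambda[(1\pm\delta\phi)U''+zU']+O(R^6)$. Elsewhere $|z|\ge1/(2R)$, so $\lambda U$, $\lambda zU'$ and $\ell^{-2}U''$ are all $O(R^6)$. By (3.3), we have everywhere
$$\pm(\partial_t+\mathcal L+\lambda)U(z)\ge c_0\delta\lambda\,U(z)-CR^6.$$
Set $I(t)=\ell(t)^{-1}\int U(z)\,d\nu_t$. Itô's formula gives
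$$\pm I'\ge c_0\sqrt{\lambda/2}\;I-CR^3.\tag{5.2}$$
Also $c\le\ell^{-1}\int U(z)\,w\,dx\le C$ at all times, and in particular $c\le I(0)\le C$. Recall that $R^3=e^{-3\lambda T}$. For $t\ge T/4$, Gronwall's lemma yields
$$I(t)\ge ce^{c\sqrt\lambda}\ \text{ for the sign }+,\qquad I(t)\le Ce^{-c\sqrt\lambda}\ \text{ for the sign }-.\tag{5.3}$$

### 5.3 Conclusion

If $\kappa>0$, take for each sign the smallest $R$ with $\kappa\le R^6$. Then $\lambda\ge c\log(e/\kappa)$. If $\kappa=0$, let $R\to0$. Up to a bounded factor, $I(t)$ is a weighted mean of $f_t$, so (5.3) proves item 1.

For item 2, use a strip with the sign $-$, and set
$$\zeta(t)=\chi\big(\lambda(t-T/2)\big),\qquad\varphi=\zeta(t)\,\chi(z)\prod_{i\ge2}\chi(x_i).$$
The function $\zeta$ is supported in $[T/4,3T/4]$. We have $\iint\varphi^2\ge c\int\zeta^2\ell$. Since $\chi^2\le CU$, (5.3) gives $\|\varphi\|_X^2\le Ce^{-c\sqrt\lambda}\int\zeta^2\ell$. Lemma 3.5 concludes. ∎

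**Remark 5.1.** A further coordinate $X^0_t=x_0+t$, used in place of $t$, makes the equation autonomous. Inequality (5.2) can be integrated from any starting time $x_0\in[0,T/2]$. Hence both halves of (E) also fail for some autonomous bounded Lipschitz coefficients in every dimension $d\ge2$.

## 6 Proof of Proposition 2.3

Small values of $f$ are no longer enough. We build nearly empty layers which alternate with heavy ones, and we place the curvature of $v$ in the empty layers.

### 6.1 The coefficient

Keep the notation (5.1) and put $r=R^4$. On each strip, define
$$\sigma(t,x)=\chi_R\Big(\sqrt{2\lambda}\,\ell(t)\,e_1-r\tanh(z)\sin(x_2/r)\,e_2\Big),$$
and set $\sigma=0$ elsewhere. Since $r\le R\ell$ and $z\tanh'z$ is bounded, all first derivatives are bounded uniformly in $R$. As before, $\sigma$ is bounded and Lipschitz.

### 6.2 Study of the weight

**Lemma 6.1.** *If $\kappa\le R^6$ and $t\ge T/4$, then*
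$$\nu_t(|z|\le\tfrac12)\ge c\ell,\qquad\nu_t(|z|\le1)\le C\ell,\qquad\nu_t\big(|z|\le1,\ \cos(x_2/r)\ge0\big)\le Ce^{-c\sqrt\lambda}\ell.$$

*Proof.* We first take $\kappa=0$ and prove the three bounds for the sets
$$\{|z|\le\tfrac14\},\qquad\{|z|\le2\},\qquad\{|z|\le2,\ \cos(x_2/r)\ge-\tfrac12\}.\tag{6.1}$$
Since $\sigma$ vanishes on the boundary of the strip, paths neither enter nor leave it. Inside the strip, $Z=z(t,X)$ and $Y=X^2/r$ solve
$$dZ=\lambda Z\,dt+\sqrt{2\lambda}\,\chi_R\,dW,\qquad dY=-\chi_R\tanh Z\,\sin Y\,dW.$$

*First bound.* The martingale $M_t=\int_0^t\sqrt{2\lambda}\,\ell\,dW$ has variance at most $R^4$. By Doob's inequality, $\sup|M|\le R/8$ with probability at least $\frac12$. On this event, $X^1_t=x_1+M_t$ whenever $|x_1-3R|\le R/4$. The values of $x_1$ which lead to $|Z_t|\le\frac14$ then include an interval of length $\ell/2$. Fubini's theorem gives the bound.

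*Third bound.* Let $\Theta(y)=|\cot(y/2)|^{1/2}$. This function is periodic and locally integrable. Off $\pi\mathbb Z$, it satisfies
$$\sin y\;\Theta'=-\tfrac12\Theta,\qquad\sin^2y\;\Theta''=\big(\tfrac14+\tfrac12\cos y\big)\Theta.$$
The process $\sin Y$ solves a linear equation with bounded coefficients. So, for almost every starting point, $Y$ never meets $\pi\mathbb Z$. With $U=U_+$, Itô's formula bounds the drift of $U(Z)\Theta(Y)$ by
$$\lambda\Theta\Big[\chi_R^2\big(U''+(Z+\delta\tanh Z)U'\big)+(1-\chi_R^2)ZU'\Big]+U\Theta.$$
The term in $\tanh Z$ is the cross variation, because $\frac12\sqrt{2\lambda}=\lambda\delta$.

Where $\chi_R<1$, we have $|Z|\ge2$, and hence $ZU'\le-2U$. By (3.4), the drift is at most $(1-\lambda-c_0\delta\lambda)U\Theta$. Localization and Fatou's lemma give
$$\mathbb E\,U(Z_t)\Theta(Y_t)\le Ce^{-\lambda t}e^{-c\sqrt\lambda}\,U(Z_0)\Theta(Y_0).$$
Integrate against $w$ over the strip. The integral of $U(Z_0)\Theta(Y_0)\,w$ is at most $C\ell(0)$. Since $U\Theta\ge c$ on the third set of (6.1), the bound follows.

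*Second bound.* The drift of $G(Z)$ is at most $-\lambda G(Z)$, and the same integration applies.

Now let $0<\kappa\le R^6$. By Gronwall's lemma, the solutions with and without the extra noise are within $C\kappa$ of each other in $L^2$. They thus differ by more than $r/4$ with probability at most $C\kappa^2/r^2\le CR\ell$. The sets (6.1) leave room for a displacement of $r/4$, and $R=e^{-\lambda T}$ is negligible compared with $e^{-c\sqrt\lambda}$. ∎

### 6.3 The test function

Let $\psi$ be a smooth $4\pi$-periodic function such that $\psi'(y)=\operatorname{sign}\sin(y/2)$ wherever $\cos y<0$. It is a triangular wave with rounded corners. With $\zeta$ as in Section 5.3, set
$$v(t,x)=r\,\zeta(t)\,\chi(z)\,\psi(x_2/r),\qquad N=R^{5/2}/\lambda.$$
On the support of $\zeta$, $\ell$ is comparable to $R^{5/2}$. We measure sets with $e^{\beta t}dt\,\nu_t(dx)$. Lemma 6.1 gives three facts.

- The support of $v$ has measure at most $CN$.
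- The support of $\partial_{x_2}^2v$ has measure at most $Ce^{-c\sqrt\lambda}N$.
- The set $\Omega=\{\zeta=1,\ |z|\le\frac12,\ \cos(x_2/r)<0\}$, on which $|\partial_{x_2}v|=1$, has measure at least $cN$.

We have $|v|\le Cr$, $|\partial_xv|+|\partial_tv|\le C$, $|\partial_t\partial_xv|\le C\lambda$ and $|\partial_{x_2}^2v|\le C/r$. The other second space derivatives are at most $C/\ell\le CR/r$. Therefore
$$\|v\|_X^2\le Cr^2N,\quad\|\partial_xv\|_X^2\ge cN,\quad\|v\|_{2,X}^2\le Cr^{-2}e^{-c\sqrt\lambda}N,\quad[v]\le C\lambda.\tag{6.2}$$

### 6.4 Conclusion

Let $\varepsilon>0$ be a small constant, and choose $R$ with $\varepsilon h/16<r\le\varepsilon h$. For small $h$, we have $\kappa\le h^2\le R^6$ and $\lambda\ge c\log(e/h)$. We also have
$$h[v]^2\le C\varepsilon^{-1}R^4\lambda^2\le e^{-\sqrt\lambda}N.$$

For item 1, Lemma 3.4 gives $\mathbb E|\partial_x\mathcal Pv|^2\le C\varepsilon^2\le\frac14$ everywhere. Hence $\mathbb E|\partial_x(\mathcal Pv-v)|^2\ge\frac14$ on $\Omega$. Using (6.2), $\epsilon_2\le h$ and $\epsilon_1\ge h^2$, we get
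$$cN\le CK_{\rm app}\,\epsilon_1h^{-2}e^{-c\sqrt\lambda}N.$$

For item 2, the triangle inequality and (6.2) give
$$cN\le2\,\mathbb E\|\partial_x\mathcal Qv\|_X^2+2\,\mathbb E\|\partial_x(\mathcal Qv-v)\|_X^2\le C\big(\varepsilon^2+\alpha r^{-2}e^{-c\sqrt\lambda}+e^{-\sqrt\lambda}\big)N.$$
For small $\varepsilon$ and $h$, the left side absorbs the first and last terms. Thus $\alpha\ge ch^2e^{c\sqrt\lambda}$. Both items follow after decreasing $c$. ∎

## 7 Proof of Proposition 2.4

### 7.1 The case $\gamma>1/2$

It suffices to prove $c\le f_t\le C$. Indeed, Lemma 3.3 and Section 4 then hold with constants in place of the powers of $\Lambda$. Mollification preserves (2.2), so we may assume that the coefficients are $C_b^\infty$.

Then $x\mapsto X_t^x$ is a diffeomorphism [11]. By Liouville's formula, its Jacobian $J$ satisfies
$$\log J(x)=M_t(x)+O(1),\qquad M_t(x)=\sum_k\int_0^t\operatorname{div}\sigma_k(s,X_s^x)\,dW^k_s.$$
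Fix $t$, and take a continuous version of $\Phi(x)=(X_t^x-x,\,M_t(x))$. We show by Dudley's chaining argument that every unit cube $Q$ satisfies
$$\mathbb P\big(\sup\nolimits_Q|\Phi|>u\big)\le Ce^{-cu^2}.\tag{7.1}$$

Let $u$ be a large integer and $k_j=2^ju$. Let $\mathcal G_j$ be the grid of mesh $2^{-k_j}$ in $Q$. At each point of $\mathcal G_0$, the exponential martingale inequality gives $\mathbb P(|\Phi|>u)\le Ce^{-cu^2}$.

Link each $x\in\mathcal G_{j+1}\setminus\mathcal G_j$ to a nearest point $x'\in\mathcal G_j$. The process $\log|X^x-X^{x'}|$ has bounded drift and diffusion coefficients. So $\sup_s|X_s^x-X_s^{x'}|\le2^{-k_j/2}$ with probability at least $1-Ce^{-ck_j^2}$. On this event, (2.2) bounds the quadratic variation of $M(x)-M(x')$ by $Ck_j^{-2\gamma}$. Consequently
$$\mathbb P\big(|\Phi(x)-\Phi(x')|>u\,2^{-j(\gamma-1/2)}\big)\le Ce^{-c2^ju^2}.$$
There are at most $C2^{du}$ points in $\mathcal G_0$, and at most $C2^{d2^{j+1}u}$ links at level $j$. The thresholds sum to $Cu$ because $\gamma>1/2$. A union bound proves (7.1).

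Let $\xi$ be the preimage of $y$ under the flow. A change of variables gives
$$f_t(y)=\mathbb E\,\frac{w(\xi)}{w(y)J(\xi)}.$$
The logarithm of this ratio is bounded in absolute value by $C+C|\Phi(\xi)|$. If $|\Phi(\xi)|\le2u$, then $|\xi-y|\le2u$. Hence (7.1) gives
$$\mathbb P\big(u<|\Phi(\xi)|\le2u\big)\le Cu^de^{-cu^2}\qquad(u\ge1).$$
All exponential moments of $|\Phi(\xi)|$ are therefore bounded uniformly in $(t,y)$. This gives $f_t\le C$, and Jensen's inequality gives $f_t\ge c$.

### 7.2 The case $\gamma=1/2$

We let the parameters of Section 5 vary in time. For $t<T$, set
$$\tau=e^{A/(T-t)},\quad\ell=e^{-\tau},\quad\lambda=\tau'=\frac{\tau\log^2\tau}A,\quad\delta=\frac1{\tau\log\tau},\quad z=\frac{x_1}\ell,$$
where $A$ is so large that $\delta(0)\le\delta_0$. Take $b=0$ and
$$\sigma(t,x)=\sqrt{2\lambda}\,\ell\,\sqrt{1\pm\delta\phi(z)}\;e_1,\qquad\sigma(T,\cdot)=0.$$
Since $\delta\sqrt\lambda=(A\tau)^{-1/2}$, we have
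$$|\sigma|+|\partial_t\sigma|\le C\tau^Ce^{-\tau},\qquad|\partial_x\sigma|\le C\tau^{-1/2},\qquad|\partial_x^2\sigma|\le C\tau^{-1/2}e^\tau.$$
So $\sigma$ is bounded and Lipschitz. Let $|x-x'|=e^{-k}$ with $k\ge1$. The increment of $\partial_x\sigma$ is at most $Ck^{-1/2}$ if $\tau\ge k/2$, and at most $Ce^{-k/2}$ otherwise. Thus (2.2) holds with $\gamma=1/2$.

Define $I(t)=\ell^{-1}\int U_\pm(z)\,d\nu_t$ as in Section 5.2. There is no cutoff now, and the variation of $\delta$ adds a drift of absolute value at most $|\delta'|U_\pm$. Since $\delta\lambda=1/(T-t)$, (3.3) gives
$$\pm I'\ge\Big(\frac{c_0}{T-t}-|\delta'|\Big)I,\qquad\text{with }\int_0^T|\delta'|\le\delta_0.$$

For the sign $+$, we get $I(t)\ge c(T-t)^{-c_0}$. No constant then satisfies the right half of (E) for all $t$.

For the sign $-$, we get $I(t)\le C(T-t)^{c_0}$, and the left half fails in the same way. In this case, apply Lemma 3.5 to $\varphi=\zeta(t)\chi(z)\prod_{i\ge2}\chi(x_i)$, where $\zeta\in C_c^\infty(T-\varepsilon,T)$ is nonzero. We obtain $K_{\rm st}\ge\theta\Lambda(h)^{-C}\varepsilon^{-c_0}$ for every small $\varepsilon>0$. Hence $K_{\rm st}=\infty$. ∎
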